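# Minimax data integration for micro-randomized trials with bounded outcomes: a borrowing threshold and a reusable design

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal excursion effects depend on the randomization probabilities, so two micro-randomized trials on the same population can have different estimands. We determine how much one trial can contribute to another when outcomes are bounded, dependence within participants is arbitrary, and randomization is known and non-adaptive. Under any closed, symmetric, convex restriction on mean outcomes, a convex program gives the finite-sample minimax risk of a linear estimand within a factor of two.

We then consider the time-averaged marginal effect when the trials share effects given treatment history and carryover at lag $k$ is $O(e^{-\gamma k})$, with $\gamma$ known. Among constant-probability trials of comparable size $n$ and length $T\gg\log n$, an external trial asymptotically counts in full if the Kullback–Leibler divergence between the randomization probabilities is below the limit of $2\gamma\log T/\log n$. Above that limit it counts for nothing. Finally, a design that redraws its probabilities in blocks evaluates each protocol on $d$ strata, with probabilities bounded away from zero and one, at no first-order minimax cost when $T\gg(\log n)^{1+d/2}$. No non-adaptive design improves this exponent.

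## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant many times in order to learn the short-term effect of a mobile health intervention. Its usual target is a causal excursion effect, estimated by weighted and centered least squares (WCLS; Boruvka et al., 2018). Because MRTs tend to be small, investigators would like to use earlier trials of the same intervention. Huch et al. (2024) developed five methods for doing so. They assume that suitably conditioned effects agree across studies, and they model either those effects or a density ratio. They also introduce a precision-weighted meta-estimator, and they leave bounded discrepancies between studies and differences in design as challenges for future work.

Differences in design matter because an excursion effect averages over the treatments delivered earlier in the trial (Guo et al., 2021). If participants habituate to prompts, a trial that prompts often and a trial that prompts rarely have different estimands. Conditioning on treatment history restores agreement, but the histories in the two trials overlap less as the trials get longer.

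Existing theory does not say how much can be borrowed in this situation. Cheng et al. (2023) study efficiency in a single MRT. The efficiency bound of Xu et al. (2026) for shared conditional functionals assumes bounded density ratios. Agarwal et al. (2017) and Kallus et al. (2021) pool several logging policies for a single decision. Hu and Wager (2023) obtain the minimax rate for one off-policy data source under mixing, in the worst case over policies with a given overlap.

We give four results for bounded outcomes and known, non-adaptive randomization.

1. For every sample size and trial length, we characterize the minimax risk within a factor of two under any closed, symmetric, convex restriction on the means. The information in a participant is measured by a maximum over time.
2. For constant-probability trials with geometrically fading carryover, we find the exact limiting risk for the time-averaged marginal effect when history-specific effects are shared. Outside a narrow transition window, an external trial of comparable size counts fully or not at all. With bounded discrepancies, we find the risk within a factor of two.
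3. In part of the region where an external trial counts fully, even oracle precision weighting of a nearly unbiased internal estimate and an arbitrary external estimate gains nothing in the worst case.
4. Under fading carryover, we construct a trial that can be reused for every stratified protocol with probabilities bounded away from zero and one. Its worst-case risk has the best possible order among non-adaptive designs.

The first result uses the duality between linear estimation and one-dimensional subproblems (Donoho, 1994). Polyanskiy and Wu (2019) characterize the risk in general convex i.i.d. models, within a factor of about seven, through a $\chi^2$ modulus over distributions. Our characterization involves only the means and is sharp enough to give exact limits. Sudijono et al. (2026) give sharp minimax results for bounded outcomes with a single randomization. Zhou and Yang (2025) show in nonparametric regression that two samples can be worth more together than apart, and Shirota (2026) uses a source sample to estimate only part of a functional. Our third result is a longitudinal phenomenon of the same kind.

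Section 2 sets up the problem, and Section 3 characterizes the minimax risk. Section 4 treats different randomization probabilities, Section 5 develops the reusable design, and Section 6 discusses limitations. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Problem setup

There are finitely many studies, indexed by $j$, and $j=1$ is the internal study. Study $j$ has $n_j$ participants, each observed at $T$ decision points. Write $\bar a_t=(a_1,\dots,a_t)\in\{0,1\}^t$ for a treatment history and $Y_{t+1}(\bar a_t)$ for the corresponding potential outcome.

**Assumption 1** (*Bounded Outcomes*). Participants are independent, and their potential values are identically distributed within each study. All potential outcomes lie in $[-1,1]$, and we observe $Y_{t+1}=Y_{t+1}(\bar A_t)$.

**Assumption 2** (*Non-adaptive Randomization*). In study $j$, the sequence $\bar A_T$ has a known law $Q_j$ and is independent of the potential values.

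Dependence among a participant's outcomes is unrestricted. Estimators may use any recorded covariates, including ones affected by treatment, and their laws are also unrestricted. If prompts are delivered only when a participant is available, $A_t$ can denote the assignment, which gives intention-to-treat effects.

Define the mean outcomes and the history-specific effects by

$$
\mu_{jt}(\bar a_t)=\mathbb E_jY_{t+1}(\bar a_t),\qquad
\tau_{jt}(\bar a_{t-1})=\mu_{jt}(\bar a_{t-1},1)-\mu_{jt}(\bar a_{t-1},0).
$$

Let $\mathbb P_p$ and $\mathbb E_p$ refer to independent Bernoulli$(p)$ treatments. The time-averaged marginal excursion effect in the internal population is

$$
\beta_p=\frac1T\sum_{t=1}^T\mathbb E_p\,\tau_{1t}(\bar A_{t-1}). \tag{1}
$$

### 2.2 Relating the studies

We express assumptions on the array $\mu$ as $\mu\in\mathcal C$. Here $\mathcal C$ is a nonempty closed convex set of arrays with entries in $[-1,1]$, and $\mathcal C=-\mathcal C$. For a linear estimand $\beta(\mu)$, such as (1), the minimax risk is

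$$
R^*=\inf_{\hat\beta}\ \sup\ \mathbb E\{\hat\beta-\beta(\mu)\}^2 .
$$

The infimum is over all estimators. The supremum is over all laws that satisfy Assumptions 1 and 2 and have $\mu\in\mathcal C$.

The following two assumptions define the set $\mathcal C$ used in Section 4.

**Assumption 3** (*Fading Carryover*). For fixed $L,\gamma>0$ and all $j,t$, we have $|\tau_{jt}(\bar a_{t-1})-\tau_{jt}(\bar a'_{t-1})|\le Le^{-\gamma k}$ whenever the two histories agree in their last $k\ge0$ entries.

**Assumption 4** (*Bounded Discrepancy*). For each external study $j$, we have $|\tau_{jt}-\tau_{1t}|\le\delta_j$ at every time and history.

Assumption 3 holds with $L=4$ if outcomes are generated from a hidden Markov state whose transitions contract total variation by $e^{-\gamma}$ under each treatment. It also allows persistent differences between participants. With $\delta_j=0$, Assumption 4 is the shared-effects assumption of Huch et al. (2024) with moderator $S_t=\bar A_{t-1}$. It holds automatically when the studies sample the same population.

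## 3 The minimax risk of data integration

Given weights $w_{jt}(\bar a_T)$, define

$$
\hat\beta_w=\sum_j\frac1{n_j}\sum_{i\in\text{study }j}\ \sum_{t=1}^Tw_{jt}(\bar A_{iT})\,Y_{i,t+1}. \tag{2}
$$

Its bias is linear in $\mu$. Let $B(w)$ be the largest absolute bias over $\mathcal C$. Its variance is at most

$$
V(w)=\sum_j\frac1{n_j}\,\mathbb E_{Q_j}\Big(\sum_t|w_{jt}|\Big)^2 .
$$

Bounds of this $\ell_1$ form also arise when calibrating to moments with unknown correlations (Cocci and Plagborg-Møller, 2021). The dual quantities are

$$
\|\mu\|^2=\sum_jn_j\,\mathbb E_{Q_j}\max_{t\le T}\mu_{jt}(\bar A_t)^2,
\qquad
\Lambda=\max_{\mu\in\mathcal C}\frac{\beta(\mu)^2}{1+\|\mu\|^2}. \tag{3}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\mathcal C$ as in Section 2.2, every linear $\beta$, and all $n_j$, $T$ and $Q_j$:*

*(a) $\min_w\{B(w)^2+V(w)\}=\Lambda$.*

*(b) $R^*\ge\beta(\mu)^2/(1+\|\mu\|)^2$ for every $\mu\in\mathcal C$.*

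*Consequently $\Lambda/2\le R^*\le\Lambda$, and the weights that minimize (a) give an estimator with risk at most $\Lambda$.*

The main step is the construction behind (b). We make each outcome a degraded copy of every outcome whose mean is larger in magnitude. Whatever treatment sequence is drawn, only one of the participant's outcomes is then informative. This explains the maximum in (3).

**Remark 1.** For a single binary mean, (b) gives $(1+\sqrt n)^{-2}$, the exact minimax risk of Hodges and Lehmann (1950). There $\Lambda=(1+n)^{-1}$, so the factor of two is attained at $n=1$.

The program in (a) has exponentially many variables in $T$. The next two sections give explicit weights.

## 4 Trials with different randomization probabilities

In this section, study $j$ assigns independent Bernoulli$(p_j)$ treatments with $p_j\in(0,1)$ fixed, and the estimand is $\beta=\beta_{p_1}$. Write

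$$
n=n_1,\qquad \kappa=\frac{\log n}{2\gamma},\qquad
\mathrm{KL}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
$$

Thus $\kappa$ is the lag at which carryover falls to the order of the sampling error.

### 4.1 The history-splitting estimator

Fix a window length $k\ge1$. For $t>k$, let $Z_t=(A_{t-k},\dots,A_{t-1})$ and define

$$
\ell_j(Z_t)=\frac{\mathbb P_{p_1}(Z_t)}{\mathbb P_{p_j}(Z_t)},\qquad
\xi_j(a)=\frac{a-p_j}{p_j(1-p_j)}.
$$

Choose shares $s_j(Z_t)\ge0$ that sum to one over all studies. For $t\le k$, set $s_1=\ell_1=1$ and give the external studies share and weight zero. The *history-splitting estimator* is (2) with

$$
w_{jt}=T^{-1}s_j(Z_t)\,\ell_j(Z_t)\,\xi_j(A_t). \tag{4}
$$

Each study estimates only its share of the effect. The construction combines partial-history weighting (Hu and Wager, 2023) with the partitions of unity used in multiple importance sampling (Veach and Guibas, 1995).

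**Proposition 1.** *Let $u_j=T^{-1}\sum_t\mathbb E_{p_1}s_j(Z_t)$, and suppose $s_j\ell_j\le K_j$ at all times. Under Assumptions 1–4,*

$$
B(w)\le Le^{-\gamma k}+\sum_{j\ne1}u_j\delta_j,\qquad
V(w)\le\sum_j\left\{\frac{4u_j^2}{n_j}+\frac{(2k+1)K_j}{p_j(1-p_j)\,n_jT}\right\}.
$$

With one external study, labeled $0$, write $\delta=\delta_0$ and $m=(1/n_0+\delta^2/4)^{-1}$. We take

$$
k=\lceil\kappa+\kappa^{1/4}\rceil,\qquad
G=\Big\{\ell_0\le\frac{n_0T}{n\kappa^2}\Big\},\qquad
s_0=1_G\min\Big\{1,\frac{m}{(m+n)\mathbb P_{p_1}(G)}\Big\}, \tag{5}
$$

with $s_0=0$ if $G$ is empty. Membership in $G$ depends only on the number of treatments in the window.

### 4.2 The borrowing threshold

For $p_0\ne p_1$, let $D=\mathrm{KL}(p_1\|p_0)$ and $\sigma^2=p_1(1-p_1)(\operatorname{logit}p_1-\operatorname{logit}p_0)^2$.

**Theorem 2.** *Suppose Assumptions 1–4 hold with one external study and $p_0\ne p_1$. Let $n\to\infty$, with $n_0$, $T$ and $\delta$ depending on $n$ in such a way that*

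$$
\frac T{\log n}\to\infty,\qquad
\frac mn\to r\in(0,\infty],\qquad
\frac{\log(n_0T/n)-D\kappa}{\sigma\sqrt\kappa}\to z\in[-\infty,\infty].
$$

*Let $\Phi$ be the standard normal distribution function, read $1/\infty$ as $0$, and put*

$$
u=\min\Big\{\Phi(z),\frac1{1+1/r}\Big\},\qquad \Psi=(1-u)^2+\frac{u^2}r .
$$

*Then $n\Lambda\to4\Psi$, and the estimator (4)–(5) has worst-case risk at most $\{4\Psi+o(1)\}/n$. If also $n\delta^2\to0$, then $nR^*\to4\Psi$.*

When $\delta=0$, the transition occurs around

$$
n_0T=n^{1+D/(2\gamma)}.
$$

Below it ($z=-\infty$), the minimax risk is asymptotically $4/n$, as it is without external data. This is so even if $n_0/n\to\infty$. Above it ($z=\infty$), and for $r<\infty$, the risk is asymptotically $4/(n+n_0)$, as if both trials had used the same protocol. Within the window, $\Phi(z)$ is the fraction of internal histories that the external trial visits often enough. The Gaussian shape parallels the second-order term in Stein's lemma (Strassen, 1962).

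**Corollary 1.** *Suppose Assumptions 1–4 hold with a fixed number of external studies and all $\delta_j=0$. Let $n\to\infty$, with each $n_j/n$ tending to a positive finite limit, $T/\log n\to\infty$, and $\log T/\log n\to b<\infty$. If $\mathrm{KL}(p_1\|p_j)\neq2\gamma b$ for every external study, then*

$$
R^*\sim\frac4N,\qquad N=n+\sum_{j\ne1}n_j\,1\{\mathrm{KL}(p_1\|p_j)<2\gamma b\},
$$

*and a history-splitting estimator attains this risk asymptotically.*

For example, take $p_1=0.5$ and $T$ proportional to $n$. If $e^{-\gamma}=0.9$, the trials that count have probabilities between about $0.21$ and $0.79$. If $e^{-\gamma}=0.99$, the range is about $0.40$ to $0.60$.

**Remark 2.** The lower bound in Corollary 1 uses the same population in every study. It also does not require large individual effects. If all the differences $|Y_{t+1}(\bar a_{t-1},1)-Y_{t+1}(\bar a_{t-1},0)|$ are at most a fixed $\Delta\in(0,2]$, the corollary holds with $\Delta^2$ in place of $4$.

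**Remark 3.** In Corollary 1, the estimator is a sum of study means. The usual Wald interval, based on sample variances between participants, is asymptotically valid along any sequence of laws in the model for which $n\operatorname{Var}(\hat\beta_w)$ is bounded away from zero.

### 4.3 Comparison with meta-estimators

An alternative is to estimate $\beta$ separately in each study and average the results. Huch et al. (2024) combine internal WCLS with their reweighted external estimator in this way. The next result shows that this strategy can lose the entire gain. Define

$$
\alpha^*=\sup_{0<q<1}\frac{2\gamma+\mathrm{KL}(q\|p_0)}{2\gamma+2\,\mathrm{KL}(q\|p_1)}. \tag{6}
$$

At $q=p_1\neq p_0$, the ratio equals $1+D/(2\gamma)$ and has nonzero derivative. Hence $\alpha^*>1+D/(2\gamma)$.

**Theorem 3.** *Suppose Assumptions 1–4 hold with one external study, $p_0\ne p_1$ and $\delta=0$. Let $n\to\infty$, $T/\log n\to\infty$, $n_0/n\to r\in(0,\infty]$, and*

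$$
\frac{\log(n_0T)}{\log n}\to\alpha\in\Big(1+\frac D{2\gamma},\ \alpha^*\Big).
$$

*Then $nR^*\to4/(1+r)$. In contrast, let $\hat\beta_1$ use only internal data and have bias $o(n^{-1/2})$ uniformly over the model. Let $\hat\beta_0$ be any estimator that uses only external data. Then, with the supremum over the model,*

$$
\liminf_{n\to\infty}\ n\,\sup\ \inf_{\lambda\in\mathbb R}\ \mathbb E\{\lambda\hat\beta_1+(1-\lambda)\hat\beta_0-\beta\}^2\ge4 .
$$

The weight $\lambda$ is nonrandom but may depend on the true law. In this range, the external trial covers most internal histories, yet the rare ones it misses prevent it from estimating $\beta$ at the root-$n$ rate. History splitting assigns those rare histories to the internal trial.

## 5 Reusable designs

We now ask whether one trial can be designed to serve protocols that are chosen later. Let $X_t\in\{1,\dots,d\}$ be a recorded stratum, which may be affected by earlier treatments. A protocol $p\in\mathcal P=[\epsilon,1-\epsilon]^d$, with $0<\epsilon<1/2$, treats with probability $p(X_t)$.

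Equivalently, the protocol draws a *rule* $C_t\in\{0,1\}^d$ with independent Bernoulli$(p(x))$ coordinates and sets $A_t=C_t(X_t)$. A *non-adaptive design* gives each of $n$ participants a known law for the sequence of rules. The sequences are recorded and are independent of one another and of the potential values.

Let $\tau_t(\bar c_{t-1})$ be the mean effect of treatment at time $t$ after the rules $\bar c_{t-1}$ have been followed. We impose Assumption 3 on this function and define $\beta_p$ by (1), with rules in place of treatments. For $d=1$, this is the setup of Section 2.

The *block design* is as follows, with $k=\lceil\kappa+\kappa^{1/4}\rceil$.

1. Divide time into consecutive segments $I_1,I_2,\dots$ of length $k$, the last possibly shorter. Put $I_0=\emptyset$.
2. For each participant, toss a fair coin to select either the odd or the even segments for analysis. Each selected segment $I_l$ forms a block together with $I_{l-1}$. A leftover final segment forms its own block.
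3. Independently in each block, draw $q$ uniformly from $\mathcal P$ and run protocol $q$.

For a selected time $t$ in a block that starts at $t_0$, put

$$
\ell_t=\frac{\mathbb P_p(C_{t_0},\dots,C_t)}{\int\mathbb P_q(C_{t_0},\dots,C_t)\,\Pi(dq)},\qquad
w_t=\frac{2\ell_t}T\cdot\frac{A_t-p(X_t)}{p(X_t)\{1-p(X_t)\}},
$$

where $\Pi$ is uniform on $\mathcal P$. Set $w_t=0$ at other times. Let $\hat\beta_p$ be the average of $\sum_tw_tY_{t+1}$ over participants.

Randomizing a treatment probability is familiar from studies of interference (Hudgens and Halloran, 2008). The factor $\kappa^{d/2}$ below is the usual cost of a $d$-dimensional mixture in universal coding (Clarke and Barron, 1990).

**Theorem 4.** *Suppose Assumption 1 and the rule version of Assumption 3 hold. There are constants $c,C>0$, depending only on $d,\epsilon,L,\gamma$, such that the following hold for all large $n$ and all $T\ge2\kappa$.*

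*(a) Under the block design, uniformly over $p\in\mathcal P$ and over the model,*

$$
n\,\mathbb E(\hat\beta_p-\beta_p)^2\le4+o(1)+C\kappa^{1+d/2}/T .
$$

*(b) Under any non-adaptive design, the minimax risk $R_p^*$ for $\beta_p$ satisfies*

$$
R_p^*\ge\frac4{(1+\sqrt n)^2}\ \text{ for every }p\in\mathcal P,
\qquad
\sup_{p\in\mathcal P}R^*_p\ge\frac{c\,\kappa^{1+d/2}}{nT}.
$$

The best achievable worst-case risk therefore has order $n^{-1}(1+\kappa^{1+d/2}/T)$. If $T\gg(\log n)^{1+d/2}$, the block design asymptotically matches, for each protocol, the minimax risk of a trial designed for that protocol alone. If $2\kappa\le T\ll(\log n)^{1+d/2}$, every non-adaptive design loses an unbounded factor for some protocol.

## 6 Discussion

Under fading carryover, sampling the same population does not by itself make an earlier MRT useful. Its value depends on how often its participants experience the recent treatment histories that are typical of the new trial. A trial can secure this coverage in advance by varying its probabilities within participants.

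The results have several limits. They are minimax statements, so they do not exclude gains in particular populations or under further structure, such as the linear models of Huch et al. (2024). The explicit estimators use the decay rate $\gamma$. In Section 4, differences between populations enter only through $\delta_j$, and the estimand is marginal. Theorem 1 holds in finite samples, but the other theorems use windows of length proportional to $\log n$, and their limits may be approached slowly. We have not assessed this numerically.

Two questions remain open here: the borrowing threshold for probabilities that depend on endogenous covariates, and the corresponding theory for outcome-adaptive randomization.

## Appendix A: Proofs

### A.1 A least favorable family

**Lemma 1.** *Let $\mu$ have entries in $[-1,1]$. There are laws indexed by $\theta\in[-1,1]$, with outcomes in $\{-1,1\}$ and mean array $\theta\mu$, such that every estimator satisfies*

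$$
\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge(1+\|\mu\|)^{-2}.
$$

*Studies with the same $\mu_j$ receive the same law. The bound also holds if some $n_j$ are zero, or if the estimator sees the random variables used to generate the treatments.*

*Proof.* List the distinct values among $1$ and the $|\mu_{jt}(\bar a_t)|$ as $1=v_0>v_1>\dots>v_J\ge0$. Give each participant independent random signs $\eta_0,\dots,\eta_J$ with

$$
\mathbb E\eta_0=\theta,\qquad \mathbb E\eta_l=v_l/v_{l-1}\quad(l\ge1).
$$

Then $U_l=\eta_0\cdots\eta_l$ has mean $\theta v_l$. When $|\mu_{jt}(\bar a_t)|=v_l$, set

$$
Y_{t+1}(\bar a_t)=\operatorname{sign}\{\mu_{jt}(\bar a_t)\}\,U_l,
$$

with $\operatorname{sign}(0)=1$. Take all covariates to be deterministic. The mean array is $\theta\mu$.

Condition on a participant's randomization, and let $M=v_l$ be the largest value of $|\mu_{jt}(\bar A_t)|$ over $t$. The observed outcomes are functions of $U_l,\eta_{l+1},\dots,\eta_J$. Reveal all these variables to the estimator. They are independent, and only the law of $U_l$ involves $\theta$. As $U_l$ is a sign with mean $\theta M$, the total Fisher information is

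$$
I(\theta)=\sum_jn_j\,\mathbb E_{Q_j}\frac{M^2}{1-\theta^2M^2}\le\frac{\|\mu\|^2}{1-\theta^2}.
$$

We finish with a weighted van Trees argument (Bobrovsky et al., 1987). We may assume $|\hat\theta|\le1$. For $s>0$, take the prior $\pi(\theta)\propto(1-\theta^2)^{s/2-1}$, under which $\mathbb E\theta^2=1/(s+1)$. Let $f_\theta$ be the likelihood, and put

$$
H=(1-\theta^2)\,\partial_\theta\log f_\theta-s\theta,
\qquad\text{so that}\qquad
H\pi f_\theta=\partial_\theta\{(1-\theta^2)\pi f_\theta\}.
$$

Since $(1-\theta^2)\pi$ vanishes at $\pm1$, integration by parts gives

$$
\mathbb E\{(\hat\theta-\theta)H\}=\mathbb E(1-\theta^2)=\frac s{s+1}.
$$

The score has conditional mean zero, so

$$
\mathbb EH^2=\mathbb E\{(1-\theta^2)^2I(\theta)\}+s^2\,\mathbb E\theta^2\le\frac{s(\|\mu\|^2+s)}{s+1}.
$$

By Cauchy–Schwarz, the Bayes risk is at least $s/\{(s+1)(\|\mu\|^2+s)\}$. Take $s=\|\mu\|$, or let $s\downarrow0$ if $\|\mu\|=0$. ∎

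### A.2 Proof of Theorem 1

For any $w$ and any $\mu\in\mathcal C$, Assumption 2 and Cauchy–Schwarz give

$$
|\mathbb E\hat\beta_w|=\Big|\sum_j\mathbb E_{Q_j}\sum_tw_{jt}\mu_{jt}\Big|\le V(w)^{1/2}\|\mu\|.
$$

Therefore $|\beta(\mu)|\le B(w)+V(w)^{1/2}\|\mu\|$. A second application of Cauchy–Schwarz yields $\Lambda\le B(w)^2+V(w)$.

For the converse, let $\mathcal E$ be the span of $\mathcal C$, and let $g$ be the norm on $\mathcal E$ with unit ball $\mathcal C$. By homogeneity,

$$
\beta(\mu)^2\le\Lambda\{g(\mu)^2+\|\mu\|^2\}\qquad(\mu\in\mathcal E).
$$

Let $\mathcal F$ be the space of arrays $f_{jt}(\bar a_T)$ on the supports of the $Q_j$, normed as in (3). Give $\mathcal E\times\mathcal F$ the norm $\{g(\mu)^2+\|f\|^2\}^{1/2}$, and embed $\mathcal E$ in it by $\mu\mapsto(\mu,\mu)$.

By Hahn–Banach, $\beta$ extends to a functional $\phi(\mu)+\psi(f)$ whose two squared dual norms sum to at most $\Lambda$. Write $\psi(f)=\sum_j\mathbb E_{Q_j}\sum_tw_{jt}f_{jt}$. Its squared dual norm is $V(w)$, since the Cauchy–Schwarz bound above is attained at

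$$
f_{jt}=n_j^{-1}\operatorname{sign}(w_{jt})\sum_{t'}|w_{jt'}|.
$$

Also $\phi=\beta-\psi$ is minus the bias of $\hat\beta_w$, so its dual norm is $B(w)$. This proves (a), and hence $R^*\le\Lambda$.

For (b), note that $\theta\mu\in\mathcal C$ and $\beta(\theta\mu)=\theta\beta(\mu)$ for $|\theta|\le1$, and apply Lemma 1. Finally, $(1+x)^2\le2(1+x^2)$ gives $R^*\ge\Lambda/2$. ∎

### A.3 Proof of Proposition 1

Averaging over $A_t$ gives

$$
\mathbb E(w_{jt}Y_{t+1})=T^{-1}\mathbb E_{p_j}(s_j\ell_j\tau_{jt}).
$$

The factor $\ell_j$ changes the law of the last $k$ treatments to Bernoulli$(p_1)$ and leaves the earlier ones unchanged. Couple this history with a Bernoulli$(p_1)$ history that has the same window. For $j\neq1$, Assumptions 3 and 4 give

$$
\big|\mathbb E_{p_j}(s_j\ell_j\tau_{jt})-\mathbb E_{p_1}(s_j\tau_{1t})\big|
\le(Le^{-\gamma k}+\delta_j)\,\mathbb E_{p_1}s_j .
$$

For $j=1$, the difference is zero. Sum over $j$ and $t$ and use $\sum_js_j=1$ to obtain the bias bound.

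Next, $\mathbb E|\xi_j|=2$ and $\mathbb E\xi_j^2=1/\{p_j(1-p_j)\}$. Hence $\sum_t|w_{jt}|$ has mean $2u_j$, and

$$
\mathbb Ew_{jt}^2\le\frac{K_j}{T^2p_j(1-p_j)}.
$$

Weights more than $k$ steps apart are independent. The variance of $\sum_t|w_{jt}|$ is therefore at most $(2k+1)K_j/\{Tp_j(1-p_j)\}$. ∎

### A.4 Proof of Theorem 2

Under $\mathbb P_{p_1}$, $\log\ell_0$ is a sum of $k$ i.i.d. terms with mean $D$ and variance $\sigma^2$. Put $\varphi=\Phi(z)$. The central limit theorem gives

$$
\mathbb P_{p_1}(\ell_0\le K)\to\varphi
\quad\text{if}\quad k=\kappa+o(\sqrt\kappa)\ \text{ and }\ \log K=\log(n_0T/n)+o(\sqrt\kappa). \tag{7}
$$

*Upper bound.* With the choices (5), equation (7) gives $u_0\to u$. Also $ne^{-2\gamma k}\to0$, and $n\delta^2\le4n/m$ is bounded. Apply Proposition 1 with $K_1=1$ and $K_0=n_0T/(n\kappa^2)$. After multiplication by $n$, the two remainder terms in $V(w)$ are $O(\kappa/T)$ and $O(1/\kappa)$. Thus

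$$
n\Lambda\le n\{B(w)^2+V(w)\}\le4(1-u_0)^2+4u_0^2\,\frac nm+o(1)\to4\Psi .
$$

*Lower bound.* Now take

$$
k=\lfloor\kappa-\kappa^{1/4}\rfloor,\qquad h=\tfrac L2e^{-\gamma k},\qquad G=\{\ell_0\le\kappa n_0T/n\}.
$$

Then $h\to0$, $nh^2\to\infty$ and $\mathbb P_{p_1}(G)\to\varphi$. Markov's inequality gives $\mathbb P_{p_0}(G^c)\le n/(\kappa n_0T)$.

Fix $y\in[0,1]$, with $y=0$ if $r=\infty$, in which case $ry^2$ is read as zero. Put $y_1=y$ and $y_0=ym/n_0\le y$. Define $\mu_{jt}=0$ for $t\le k$, and

$$
\mu_{jt}=(2a_t-1)\,h\,\{1_{G^c}(Z_t)+y_j1_G(Z_t)\}\qquad(t>k).
$$

Each $\tau_{jt}$ depends only on the last $k$ treatments and lies in $[0,Le^{-\gamma k}]$. So Assumption 3 holds. The discrepancy is at most

$$
2h(y_1-y_0)=hym\delta^2/2 .
$$

Hence $\mu/g\in\mathcal C$ for large $n$, where $g=\max(1,hym\delta/2)$. By (3) and Theorem 1(b),

$$
\Lambda\ge\frac{\beta(\mu)^2}{g^2+\|\mu\|^2},\qquad
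R^*\ge\frac{\beta(\mu)^2}{(g+\|\mu\|)^2}. \tag{8}
$$

Since $k/T\to0$, we have $\beta(\mu)=2h\{1-\varphi+y\varphi+o(1)\}$. A union bound over time gives

$$
\|\mu\|^2\le h^2\{n+n_0y_0^2+n_0T\,\mathbb P_{p_0}(G^c)\}
\le h^2\{n+y^2m^2/n_0+n/\kappa\}.
$$

Because $m^2(1/n_0+\delta^2/4)=m$, it follows that $g^2+\|\mu\|^2\le nh^2\{1+ry^2+o(1)\}$. Therefore

$$
\liminf n\Lambda\ge\frac{4(1-\varphi+y\varphi)^2}{1+ry^2}.
$$

The right side equals $4\Psi$ for the following choices:

- $y=0$, if $r=\infty$;
- $y=1$, if $r<\infty$ and $\varphi\ge r/(1+r)$;
- $y=\varphi/\{r(1-\varphi)\}$, otherwise.

If $n\delta^2\to0$, then $g=o(h\sqrt n)$. The second inequality in (8) then gives the same lower limit for $nR^*$. ∎

### A.5 Proofs of Corollary 1 and Remarks 2 and 3

Call an external study *near* if $\mathrm{KL}(p_1\|p_j)<2\gamma b$, and *far* otherwise. For $k\sim\kappa$, the ratio $\kappa^{-1}\log\ell_j$ tends to $\mathrm{KL}(p_1\|p_j)$ in $\mathbb P_{p_1}$-probability. Also $\kappa^{-1}\log T\to2\gamma b$.

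For the upper bound, take $k=\lceil\kappa+\kappa^{1/4}\rceil$. Let $G$ be the event that $\ell_j\le T/\kappa^2$ for every near study, so that $\mathbb P_{p_1}(G)\to1$. Set $s_j=(n_j/N)1_G$ for near studies and $s_j=0$ for far ones. Proposition 1 gives risk at most $\{4+o(1)\}/N$.

For the lower bound, take $k$ and $h$ from the lower bound in A.4. Let $F$ be the event that $\ell_j>\kappa T$ for every far study. Then $\mathbb P_{p_1}(F)\to1$, while $\mathbb P_{p_j}(F)\le1/(\kappa T)$ for far $j$. In every study, put $\mu_{jt}=(2a_t-1)h1_F(Z_t)$ for $t>k$, and zero otherwise. Then $\mu\in\mathcal C$, $\beta(\mu)\sim2h$ and $\|\mu\|^2\le h^2\{N+o(n)\}$. Theorem 1(b) proves the corollary.

For Remark 2, multiplying the least favorable outcomes by $\Delta/2$ gives the lower bound. For the upper bound, write $w_{jt}=v_{jt}\xi_j(A_t)$, where $v_{jt}\ge0$ depends on earlier treatments. Given those treatments and all potential outcomes, the mean of $\xi_j(A_t)Y_{t+1}$ is the individual effect.

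So $\sum_tw_{jt}Y_{t+1}$ is the sum of a martingale term and a term bounded in magnitude by $\Delta\sum_tv_{jt}$. The martingale term has second moment at most $\sum_t\mathbb Ew_{jt}^2\to0$. As in A.3, $\sum_tv_{jt}$ has mean $u_j$ and variance tending to zero. The risk is therefore at most $\{\Delta^2+o(1)\}/N$.

For Remark 3, each participant's total is bounded in magnitude by $\sum_t|w_{jt}|$, which converges in $L^2$ to a constant. The squared totals are thus uniformly integrable. This gives Lindeberg's condition and consistency of the sample variances. The bias is $o(n^{-1/2})$. ∎

### A.6 Proof of Theorem 3

The first claim is Theorem 2 with $z=\infty$. For the second, we construct a law in the model at which both estimators are limited.

*The external law.* Choose $q$ for which the ratio in (6), denoted by $\alpha_q$, exceeds $\alpha$. Put

$$
k=\Big\lceil\frac{\alpha\log n}{2\gamma+\mathrm{KL}(q\|p_0)}\Big\rceil,\qquad h=\tfrac L2e^{-\gamma k}.
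$$

Let $F$ be the set of windows with exactly $\lfloor kq\rfloor$ ones. By Stirling's formula,

$$
\mathbb P_{p_j}(F)=\exp\{-k\,\mathrm{KL}(q\|p_j)+O(\log k)\}.
$$

In both studies, let $\mu_{jt}=(2a_t-1)h1_F(Z_t)$ for $t>k$, and zero otherwise. Then $\mu\in\mathcal C$ and $\beta(\mu)^2=n^{-\alpha/\alpha_q+o(1)}$. The external contribution to $\|\mu\|^2$ is at most $h^2n_0T\,\mathbb P_{p_0}(F)=n^{o(1)}$.

Apply Lemma 1 to the external data alone. It yields a value $\theta$, depending on $n$, and an external law with means $\theta\mu$ at which

$$
e_0=\mathbb E\{\hat\beta_0-\theta\beta(\mu)\}^2\ge n^{-\alpha/\alpha_q-o(1)}.
$$

In particular, $ne_0\to\infty$.

*The internal law.* Give each internal participant a random sign $U$ with mean $\vartheta$, and set

$$
Y_{t+1}(\bar a_t)=\theta\mu_{1t}(\bar a_t)+(1-h)(2a_t-1)U .
$$

Each such law occurs in the model, paired with an identical external law. Its estimand is $\theta\beta(\mu)+2(1-h)\vartheta$.

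Compare $\vartheta=x/\sqrt n$ with $\vartheta=0$. The $\chi^2$ divergence between the internal samples is $(1+x^2/n)^n-1\le e^{x^2}-1$. The means of $\hat\beta_1$ differ by $\{2x+o(1)\}/\sqrt n$. By Cauchy–Schwarz,

$$
\liminf n\operatorname{Var}_{\vartheta=0}(\hat\beta_1)\ge\frac{4x^2}{e^{x^2}-1}.
$$

Letting $x\downarrow0$ shows that this lower limit is at least $4$.

*Combining them.* Pair the internal law at $\vartheta=0$ with the external law constructed above. Both have means $\theta\mu$, so the pair belongs to the model. Let $b_1$ be the bias of $\hat\beta_1$, and put $e_1=\operatorname{Var}(\hat\beta_1)-b_1^2$. Then $\liminf ne_1\ge4$. Independence and the inequality $(x+y)^2\ge y^2/2-x^2$ give, for every $\lambda$,

$$
\mathbb E\{\lambda\hat\beta_1+(1-\lambda)\hat\beta_0-\beta\}^2
\ge\lambda^2e_1+\tfrac12(1-\lambda)^2e_0
\ge\Big(\frac1{e_1}+\frac2{e_0}\Big)^{-1}.
$$

The last expression is at least $\{4-o(1)\}/n$. ∎

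### A.7 Proof of Theorem 4

The constants $c$ and $C$ may change from line to line.

**Part (a).** Condition on the participant's coin, and let $t$ be a selected time. Weighting by $\ell_t$ makes the rules from $t_0$ through $t$ follow protocol $p$, independently of earlier rules and of the potential values. Either $t-t_0\ge k$, or the block starts at time one.

By Assumption 3, the conditional mean of $(T/2)w_tY_{t+1}$ is therefore within $Le^{-\gamma k}$ of $\mathbb E_p\tau_t$. Each time is selected with probability $1/2$. So the bias is at most $Le^{-\gamma k}=o(n^{-1/2})$.

Let $\mathcal N=\{q\in\mathcal P:\|q-p\|_\infty\le k^{-1/2}\}$, so that $\Pi(\mathcal N)\ge ck^{-d/2}$. Restrict the mixture in the denominator of $\ell_t$ to $\mathcal N$ and use convexity of $x\mapsto1/x$. Blocks have length at most $2k$, so

$$
\mathbb E\ell_t^2\le\frac1{\Pi(\mathcal N)}\sup_{q\in\mathcal N}\prod_{x=1}^d\Big[1+\frac{\{p(x)-q(x)\}^2}{q(x)\{1-q(x)\}}\Big]^{2k}\le Ck^{d/2}.
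$$

For a selected segment $I_l$, put $M_l=\sum_{t\in I_l}|w_t|$. Since $|w_t|\le2\ell_t/(\epsilon T)$, we have $\mathbb EM_l^2\le Ck^{2+d/2}/T^2$.

Under protocol $p$, the second factor in $w_t$ has conditional mean absolute value $2$ in every stratum. So, given the potential values and the rules in earlier blocks, $M_l$ has mean $4|I_l|/T$. The centered $M_l$ are therefore uncorrelated.

There are at most $2T/k$ selected segments, with total length at most $(T+k)/2$. Hence

$$
\mathbb E\Big(\sum_t|w_t|\Big)^2\le\Big(2+\frac{2k}T\Big)^2+\frac{Ck^{1+d/2}}T\le4+\frac{C\kappa^{1+d/2}}T .
$$

This bounds $n\operatorname{Var}(\hat\beta_p)$ and proves (a).

**Part (b).** Let $X_t$ cycle deterministically through $1,\dots,d$. The treatments are then functions of the rules alone, and fading carryover in treatments implies fading carryover in rules. Lemma 1 applies with each participant regarded as a study and with a common mean array. Taking $\mu_t=2a_t-1$ gives $\beta_p=2$ and $\|\mu\|^2=n$, which proves the first bound.

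For the second bound, put $\nu=\lfloor\kappa/(4d)\rfloor$ and now let $k=2d\nu\le\kappa/2$. For $t>k$, let $F_{p,t}$ be the event that

$$
\Big|\sum_{\substack{t-k\le v\le s\\X_v=x}}\{A_v-p(x)\}\Big|\le\sqrt k
\qquad\text{for all }x\text{ and all }t-k\le s<t .
$$

Each stratum occurs $2\nu$ times in the window. Kolmogorov's maximal inequality gives

$$
\mathbb P_p(F_{p,t})\ge1-\frac{d\,(2\nu/4)}k=\frac34 .
$$

Suppose one treatment sequence belongs to both $F_{p,t}$ and $F_{p',t'}$, where $|t-t'|\le d\nu$. The two windows overlap in an interval that contains each stratum at least $\nu$ times. On that interval, the sums centered at $p(x)$ and at $p'(x)$ each have magnitude at most $2\sqrt k$. It follows that $\|p-p'\|_\infty\le4\sqrt k/\nu$.

Take a grid in $\mathcal P$ with spacing $5\sqrt k/\nu$. It has at least $c\kappa^{d/2}$ points. Within any $d\nu$ consecutive times, a sequence can belong to $F_{p,t}$ for at most one grid point $p$. So each sequence belongs to $\bigcup_tF_{p,t}$ for at most $\lceil T/(d\nu)\rceil$ grid points.

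Let $Q_i$ be the treatment law of participant $i$. Averaging over the grid, some $p$ satisfies

$$
\sum_{i=1}^nQ_i\Big(\bigcup_tF_{p,t}\Big)\le\frac{CnT}{\kappa^{1+d/2}} .
$$

For this $p$, set $h=\frac L2e^{-\gamma k}$, so that $\frac L2n^{-1/4}\le h\le1$ for large $n$. Let $\mu_t=(2a_t-1)h1_{F_{p,t}}$ for $t>k$, and zero otherwise. Assumption 3 holds, and

$$
\beta_p\ge2h\cdot\tfrac34\,(1-k/T)\ge h,\qquad
\|\mu\|^2\le Ch^2nT/\kappa^{1+d/2}.
$$

Lemma 1 gives

$$
R_p^*\ge\big(2h^{-2}+2CnT/\kappa^{1+d/2}\big)^{-1}.
$$

Since $h^{-2}=O(\sqrt n)=o(nT/\kappa^{1+d/2})$, the second bound follows. ∎
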